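# Correlation Decides the Curse of Multi-Agency in Online Robust Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for online distributionally robust Markov games grow with the number of joint actions, and robustness has been proposed as the cause. We determine when this is true for two-player zero-sum games with total-variation (TV) uncertainty and failure states. Let the game have $S$ states, $A$ and $B$ actions, horizon $H$ and radius $\rho$.

If the players randomize independently, the regret over a large number $K$ of episodes is $\tilde\Omega(\sqrt{\rho SABK})$, already for $H=2$. Without robustness the rate is $\sqrt{S(A+B)K}$. If the players may share randomness, a polynomial-time algorithm has regret $\tilde O(\sqrt{H^{11}S(A+B)K})$ for every radius. This bound is optimal in $S,A,B,K$ up to logarithms, has no lower-order $AB$ term, and needs no simulator or oracle.

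## 1 Introduction

A distributionally robust Markov game (DRMG) evaluates policies under the worst transition kernel near a nominal one. In online learning the nominal kernel is unknown, and every policy used to collect data is charged for its distance from equilibrium.

Farhat et al. (2026) gave regret bounds for this problem that scale with $\sqrt{K\prod_iA_i}$, and asked whether the product can be removed. They suggested a reason why it cannot. The robust backup is nonlinear in the kernel, so a robust learner may have to estimate every joint action, whereas a standard learner can average over the other players.

Existing results do not test this explanation. The $\sqrt{K\prod_iA_i}$ lower bound of Farhat et al. uses a common-payoff bandit that is equally hard without robustness. Wang (2026) removes the product with $\tilde O(\varepsilon^{-4})$ samples from a simulator, where exploration is not charged. This leaves the following question.

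***Does robustness force an online learner to pay for the joint action space?***

We answer it for two-player zero-sum games with TV uncertainty.

**Hardness of Independent Play.** When the players randomize independently, the regret is $\tilde\Omega(\sqrt{\rho SABK})$ (Theorem 1). At $\rho=0$, independent play achieves $\tilde O(\sqrt{S(A+B)K})$ at the same horizon (Theorem 3). So robustness does create the curse. The separation also holds in the model of Farhat et al. with constant-sum rewards.

**A Correlated Exploration Scheme.** Exploitability depends only on each player's own policy, while the data depend on how the two policies are coupled. We couple them at random so that a constant fraction of play falls on $O(A+B)$ joint actions. These are repeated often enough to debias the robust backup.

**Regret without the Joint Action Space.** With shared randomness, the regret is $\tilde O(\sqrt{H^{11}S(A+B)K})$ for all $\rho$ (Theorem 2). The executed policies use one bit of memory. With Markov policies the dependence on $A+B$ persists (Theorem 3).

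## 2 Problem Formulation

### 2.1 Robust Zero-Sum Markov Games

There are $S$ states and $H\ge2$ steps. The max player chooses $a\in[A]$ and the min player chooses $b\in[B]$. Put $n=A+B$. The deterministic rewards $r_h(s,a,b)\in[0,1]$ and the nominal kernels $P_h(\cdot|s,a,b)$ are unknown. Initial states are i.i.d. from a fixed law.

The uncertainty set $\mathcal P$ contains all kernels $\tilde P$ with
$$\tfrac12\|\tilde P_h(\cdot|s,a,b)-P_h(\cdot|s,a,b)\|_1\le\rho\qquad\text{for all }(h,s,a,b),$$
where $\rho\in[0,1]$ is known.

**Assumption (Failure states).** If $\rho>0$, there is a nonempty set of states that has zero reward and is closed under $P$. The learner need not know this set.

Without a condition of this kind, sublinear regret is impossible even for one agent (Lu et al., 2024).

**Robust Values.** A policy may depend on a random seed and on the states and joint actions seen so far in the episode. Define
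$$V^{\mu,\nu}(s)=\inf_{\tilde P\in\mathcal P}\mathbb E_{\mu,\nu,\tilde P}\Big[\sum_h r_h\,\Big|\,s_1=s\Big],$$
where the two seeds are independent. The max player maximizes this value and the min player minimizes it. The duality gap is
$$\mathrm{gap}(\mu,\nu)=\mathbb E_{s_1}\Big[\sup_{\mu'}V^{\mu',\nu}(s_1)-\inf_{\nu'}V^{\mu,\nu'}(s_1)\Big].$$

**Online Learning.** Before episode $k$ the learner chooses $(\mu^k,\nu^k)$. It runs them under $P$ and observes the trajectory. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\mu^k,\nu^k).$$
Execution is *independent* if the two seeds are independent, and *correlated* if they may be shared. Nash-VI (Liu et al., 2021) is an example of correlated execution: it runs a joint Markov policy and is charged for the gap of its marginals. In both protocols the best responder does not see the seed.

**Notation.** We write $Q(x,y)=\sum_{a,b}x(a)y(b)Q(a,b)$, and $C$ for absolute constants that may change between lines. For a confidence level $\delta$, set
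$$\iota=C_1\log(SHnK/\delta),\qquad \alpha=C_0H\iota .$$
Here $C_0$ is a large absolute constant, and $C_1$ is sufficiently large given $C_0$.

## 3 Correlated Robust Value Iteration

In this section and in the proofs of the upper bounds, rewards are divided by $H$. Values at step $h$ then lie in $[0,M_h]$, where $M_h=(H-h+1)/H$. All stored value bounds are clipped to this range. The robust backup is
$$\mathcal T_hV(s,a,b)=r_h(s,a,b)+\int_0^1\big(P_h(V>v\mid s,a,b)-\rho\big)_+\,dv .$$

### 3.1 Algorithm Design

Our algorithm, CORVI, stores at each $(h,s)$:

- incumbent strategies $\mu^\circ,\nu^\circ$, initially arbitrary;
- value bounds $U_h(s)$ and $L_h(s)$, initially $M_h$ and $0$;
- a width $g_h(s)$, initially $1$.

It passes $\overline V_h=U_h$ and $\underline V_h=L_h$ to step $h-1$, with $\overline V_{H+1}=\underline V_{H+1}=0$. Each pair $(h,s)$ performs a sequence of *local runs*, which advance only when $(h,s)$ is visited. Updates take place between episodes.

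**Stage 1: Probing the Robust Backup.** A *probe* takes fully supported marginals $\mu,\nu$ and an integer $\Lambda$.

On a circle of length one, place independent, uniformly rotated arcs $I_a$ of length $\mu(a)/2$ and $J_b$ of length $\nu(b)/2$. Let $o(a,b)$ be the measure of the points covered by $I_a$ and $J_b$ and by no other arc. Then
$$q(a,b):=\mathbb E\,o(a,b)=\frac{\mu(a)\nu(b)}4\prod_{a'\ne a}\Big(1-\frac{\mu(a')}2\Big)\prod_{b'\ne b}\Big(1-\frac{\nu(b')}2\Big)\ge\frac{\mu(a)\nu(b)}{16}.$$

The row and column sums of $o$ are at most $\mu/2$ and $\nu/2$. At each visit, with probability $o(a,b)$, play $(a,b)$ and *mark* the visit. With the remaining probability, play the product of the normalized leftover marginals. This joint law has marginals exactly $\mu$ and $\nu$, for every position of the arcs.

Draw $\ell\in\{0,\dots,\Lambda\}$ with probability $\omega_\ell\propto2^{-\ell}$, and use this law for $2^\ell$ visits. Let $\mathbf 1_i$ indicate that visit $i$ is marked with $(a,b)$, and let $r_i,s_i'$ be its reward and next state. For a value function $V$, put
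$$F_m(a,b)=\frac1m\sum_{i\le m}\mathbf 1_ir_i+\int_0^1\Big(\frac1m\sum_{i\le m}\mathbf 1_i\big(\mathbf 1\{V(s_i')>v\}-\rho\big)\Big)_+dv ,$$
and $F_{1/2}=0$. The estimate of $\mathcal T_hV(s,a,b)$ is
$$\widehat{\mathcal T}V(a,b)=\frac{F_{2^\ell}(a,b)-F_{2^{\ell-1}}(a,b)}{\omega_\ell\,q(a,b)} .$$

**Stage 2: A Local Run.** A run of width $g$ uses
$$c=\frac g\alpha,\quad \eta=\frac g{16H},\quad N=\frac{\alpha^3n}{g^2},\quad \phi=\frac1{2K},\quad \Lambda=\Big\lceil\log_2\frac{144n}{c^2}\Big\rceil .$$
It maintains virtual strategies $x_t,y_t$ and plays their moving averages $\mu_t,\nu_t$. Initially $x_1,y_1$ are uniform, $\mu_1=(1-\phi)\mu^\circ+\phi x_1$ and $\nu_1=(1-\phi)\nu^\circ+\phi y_1$. Round $t$ has five steps.

1. Compute
$$R_t=\sum_a\frac{x_t(a)}{\mu_t(a)}+\sum_b\frac{y_t(b)}{\nu_t(b)},\qquad \chi_t=\frac12\sum_a\frac{x_t(a)^2}{\mu_t(a)}+\frac12\sum_b\frac{y_t(b)^2}{\nu_t(b)} .$$
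Both are at least 1. Set $w_t=\min\{c^2/R_t,\ (1-\Theta_{t-1})/\chi_t\}$, where $\Theta_t=\sum_{j\le t}w_j\chi_j$. Also write $\tau_t=\sum_{j\le t}w_j\le\Theta_t$.

2. *Wait:* play $\mu_t\times\nu_t$ for $\lceil Nw_t\chi_t\rceil$ visits.

3. Read the current $\overline V_{h+1},\underline V_{h+1}$, and denote their unknown backups at $s$ by $\overline Q_t,\underline Q_t$. Probe with $(\mu_t,\nu_t,\Lambda)$ and set
$$z_t(a)=\frac{w_t}c\,\widehat{\mathcal T}\,\overline V_{h+1}(a,y_t),\qquad z_t'(b)=-\frac{w_t}c\,\widehat{\mathcal T}\,\underline V_{h+1}(x_t,b).$$

4. Define a penalty and a bonus:
$$p_t(a)=\alpha w_t\Big(\frac{x_t(a)}{\mu_t(a)}-1\Big),$$
$$\beta_t(a)=\min\Big\{2,\ 10^4(\Lambda+1)w_t\Big(\frac{\chi_t}{R_t\mu_t(a)}+1\Big)+w_t\sqrt{\frac{1/\mu_t(a)+R_t}n}\Big\}.$$
Let $[z]$ denote $z$ clipped to $[-1,1]$. Put $\tilde x(a)=x_t(a)e^{[z_t(a)]+\beta_t(a)-p_t(a)}$ and $Z_t=\sum_a\tilde x(a)$. Update
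$$x_{t+1}=(1-\phi)\frac{\tilde x}{Z_t}+\frac\phi A,\qquad \mu_{t+1}=(1-\alpha w_t)\mu_t+\alpha w_tx_t .$$
Update $y_t,\nu_t$ symmetrically from $z_t'$, with normalizer $Z_t'$.

5. Let $u_t=c\sum_{j\le t}\log Z_j$, $u_t'=c\sum_{j\le t}\log Z_j'$ and $\Phi_t=u_t+u_t'$. End the run if $\Theta_t=1$ or $\Phi_t>g$.

Quantities without a round index refer to the end of the run.

**Stage 3: Updating and Executing.** A run *succeeds* if
$$\Phi+(1-\tau)g\le\Big(1-\frac1{2H}\Big)g .$$
In that case make three updates:

- Replace $(U_h(s),\nu^\circ)$ by $\big(u+\eta+(1-\tau)U_h(s),\ \sum_tw_ty_t+(1-\tau)\nu^\circ\big)$ if this lowers $U_h(s)$.
- Replace $(L_h(s),\mu^\circ)$ by $\big(-u'-\eta+(1-\tau)L_h(s),\ \sum_tw_tx_t+(1-\tau)\mu^\circ\big)$ if this raises $L_h(s)$.
- Multiply $g_h(s)$ by $1-\frac1{4H}$.

A failed run changes nothing. In either case a new run starts with width $g_h(s)$.

Let $\pi^k_h(s)$ be the joint law that the run at $(h,s)$ requests before episode $k$. We use *guarded execution*. At every step the players share a fresh draw $(a,b)\sim\pi^k_h(s)$. Each plays its own component as long as the other player's earlier actions have matched the draws. After a mismatch it uses its incumbent for the rest of the episode. This defines $(\mu^k,\nu^k)$. In self-play no mismatch occurs, so the trajectory follows $\pi^k$.

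## 4 Hardness of Online Learning

In the model of Farhat et al., each player maximizes its own worst-case return, and Nash regret sums the larger of the two best-response gains. Our lower bound covers that model too.

**Theorem 1 (Independent execution).** There is an absolute constant $C$ with the following property. Let
$$\rho\in(0,\tfrac13],\qquad S\ge3,\qquad A\ge B\ge C\log^3(2A),\qquad K\ge C\,SAB\,(B^2\log^2B+1/\rho).$$
For every algorithm with independent execution, some game with $H=2$, known rewards and failure states gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\sqrt{\rho SABK}}{C\log B}.$$
The same bound holds for Nash regret in the model of Farhat et al., with $r_2=1-r_1$ and $\rho_1=\rho_2=\rho$.

The proof is in Appendix C. The rewards force the min player to be almost uniform. Under independent execution, a typical row then receives only about $K/(SAB)$ samples per entry. The TV backup has a kink, and the resulting estimation error does not average out along a row. The proof shows this for every estimator.

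## 5 Theoretical Guarantees

### 5.1 Regret Bound for Correlated Execution

**Theorem 2.** For every $\rho\in[0,1]$ and $K\ge1$, CORVI uses polynomially many arithmetic operations and, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le C\iota^3\sqrt{H^{11}S(A+B)K}.$$

The dependence on $S,A,B,K$ is optimal up to logarithms. To see this, take $\rho\le1/3$ and $H=2$, and let one player's action select a Bernoulli transition with mean near $1/2$. The backup is affine there. The bandit bound of Auer et al. (2002), applied at each initial state, gives $\Omega(\sqrt{S(A+B)K})$ for $K\ge S(A+B)$.

### 5.2 Regret Bounds for Markov Policies

**Theorem 3.** There are polynomial-time algorithms that execute joint Markov policies and satisfy the following with probability at least $1-\delta$.

(a) In every episode $k\le K$,
$$\mathrm{gap}(\mu^k,\nu^k)\le(CH\iota)^{H+3}\sqrt{S(A+B)/k}.$$
If $\rho=0$, the execution can be made independent.

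(b) $\mathrm{Regret}(K)\le C\iota^3\sqrt{H^{11}S^2(A+B)K}$.

For fixed $H$, part (a) gives regret $\tilde O(\sqrt{S(A+B)K})$.

### 5.3 Sample Complexity

**Corollary 4.** After $\tilde O(H^7S(A+B)/\varepsilon^2)$ episodes, the incumbents of CORVI form a product Markov policy with gap at most $\varepsilon$, with probability at least $1-\delta$.

This also holds under independent execution, because the learner can make the shared draws in advance and run the resulting deterministic policies. The obstruction in Theorem 1 is therefore the cost of playing well while learning.

## 6 Comparison with Prior Works and Discussion

The table lists leading terms without logarithms. We write $H_\rho=\min\{H,1/\rho\}$.

| Work | Setting | Guarantee |
|---|---|---|
| Liu et al. (2021) | Standard, zero-sum, online | Regret $\sqrt{H^3SABK}$ |
| Zhang (2026a) | Standard matrix game, online | Regret $\sqrt{(A+B)K}$ |
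| Farhat et al. (2026) | TV, general-sum, online | Regret $\sqrt{H_\rho H^2SK\prod_iA_i}$ |
| Wang (2026) | TV, general-sum, simulator | $H^5H_\rho^4S\max_iA_i/\varepsilon^4$ samples |
| **Theorem 1** | TV, zero-sum, independent | Regret at least $\sqrt{\rho SABK}$ |
| **Theorem 2** | TV, zero-sum, correlated | Regret $\sqrt{H^{11}S(A+B)K}$ |

At a fixed horizon and for large $K$, the product $AB$ is needed when the game is robust and execution is independent. Dropping either condition removes it. For constant $\rho$, Theorem 1 also matches the dependence on $S,A,B,K$ in the Nash regret bound of Farhat et al., even for constant-sum rewards.

Our upper bounds have three limitations:

- They concern two players with opposite objectives and TV sets. They do not cover general-sum DRMGs, including those in which both players are pessimistic, or KL sets.
- The power of $H$ is not optimized.
- For Markov policies, we obtain either the optimal dependence on $S$ or a polynomial dependence on $H$, but not both.

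## 7 Conclusion

In online robust zero-sum games, the nonlinear backup requires repeated samples of the same joint action. Independent players must pay regret to concentrate their samples. Correlated players can do so without changing their marginals, and they recover the rate $\sqrt{S(A+B)K}$. Whether correlation gives the same dependence on the action sets in general-sum robust games is not settled here.

## A Related Works

**Non-Robust Games.** Bai and Jin (2020) studied the duality-gap regret used here and asked for its dependence on $S,A,B$. Cai et al. (2025) obtain last-iterate guarantees by playing averages. Hait et al. (2026) show that observing the opponent's actions permits a $t^{-1/2}$ rate in matrix games.

The closest precedent for Stage 2 is Zhang (2026a), who attains $\sqrt{(A+B)/t}$ in matrix games. The combination of adaptive averaging, corrected exponential weights and a potential bound on phase lengths is due to that paper. Our version adds a short averaging window and accepts two changing payoff matrices, which prevents losses from compounding over the horizon. Zhang (2026b) studies last iterates in non-robust Markov games.

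Monotone value bounds appear in V-learning (Jin et al., 2021). The policy replay in Theorem 3(b) follows Wang et al. (2023) and Cui et al. (2023).

**Robust Games.** Online DRMGs with function approximation are studied by Ghosh et al. (2026) and Zhou and Wei (2026). Wang (2026) uses the tail-integral form of the TV backup to bound its bias independently of $S$. Multilevel randomization (Blanchet and Glynn, 2015) was applied to robust RL with a simulator by Liu et al. (2022). Our random-arc coupling makes it available when the marginals are prescribed.

**Other Tools.** The uniform mixing in Step 4 is fixed share (Herbster and Warmuth, 1998). Guarded execution is a trigger strategy (Friedman, 1971). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011).

## B Games with TV Uncertainty Sets

**Lemma 5 (Robust backup).** Fix $(h,s,a,b)$, and let $V,V'$ take values in $[0,1]$.

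(a) If $V'\le V$, then $0\le\mathcal T_hV-\mathcal T_hV'\le P_h(V-V')$.

(b) Every $\tilde P\in\mathcal P$ satisfies $r_h+\tilde P_hV\ge\mathcal T_hV$.

(c) There is an admissible row $\tilde P_h$, depending on $V$, that keeps the failure set closed and has the following property. If $\Delta\ge0$, $W\le V+\Delta$ and $W$ vanishes on failure states, then $r_h+\tilde P_hW\le\mathcal T_hV+P_h\Delta$.

*Proof.* Part (a) holds because $p\mapsto(p-\rho)_+$ is nondecreasing and 1-Lipschitz. Part (b) follows from $\tilde P_h(V>v)\ge(P_h(V>v)-\rho)_+$.

For (c), remove mass $\rho$ from $P_h$, starting with the largest values of $V$, and put it on a failure state. The remaining measure $P^-\le P_h$ satisfies $P^-(V>v)=(P_h(V>v)-\rho)_+$. Hence $r_h+\tilde P_hW=r_h+P^-W\le\mathcal T_hV+P_h\Delta$. ∎

Let $U_h,L_h$ take values in $[0,M_h]$. We say that $(U,L)$ *certifies* a Markov pair $(\mu,\nu)$ *with slack* $\sigma\ge0$ if, for all $h,s,a,b$,
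$$\mathcal T_hU_{h+1}(s,a,\nu_h(s))\le U_h(s)+\sigma_h(s),\qquad \mathcal T_hL_{h+1}(s,\mu_h(s),b)\ge L_h(s)-\sigma_h(s).$$
If no slack is mentioned, it is zero.

**Lemma 6 (Guarded execution).** Suppose $(U,L)$ certifies the incumbents, and certifies the marginals of a joint Markov policy $\pi$ with slack $\sigma$. Then guarded execution of $\pi$ has gap at most
$$\mathbb E(U_1-L_1)(s_1)+2\sum_h\mathbb E_{\pi,P}\,\sigma_h(s_h).$$
In particular, any Markov pair certified by $(U,L)$ has gap at most $\mathbb E(U_1-L_1)(s_1)$.

*Proof.* Put $\Delta_h(s)=\mathbb E_{\pi,P}[\sum_{j\ge h}\sigma_j(s_j)\mid s_h=s]$. Tell the best responder whether a mismatch has occurred, which can only help it. The current draw is fresh and hidden, so for a fixed kernel the responder faces an MDP on states and this bit. Let $W^0$ and $W^1$ be its optimal values after and before a mismatch.

For a maximizing responder, use the kernel of Lemma 5(c) with $V=U_{h+1}$. Both value functions vanish on failure states. Backward induction gives $W^0\le U$ and
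$$W^1_h(s)\le\max_a\sum_{a',b}\pi_h(a',b|s)\big[\mathcal T_hU_{h+1}+\mathbf 1\{a'=a\}P_h\Delta_{h+1}\big](s,a,b)\le U_h(s)+\Delta_h(s).$$

For a minimizing responder, fix any $\tilde P\in\mathcal P$. Values are nonnegative, and Lemma 5(a,b) gives
$$r_h+\tilde P_h(L_{h+1}-\Delta_{h+1})_+\ge\mathcal T_hL_{h+1}-P_h\Delta_{h+1}.$$
The same induction yields $W^0\ge L$ and $W^1\ge(L-\Delta)_+$. Subtracting the two bounds proves the claim.

For the last statement, take the pair itself as the incumbents and its product as $\pi$. ∎

## C Hardness of Independent Play: Proof of Theorem 1

Rewards are not rescaled in this appendix. We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|t|$. These give the following fact. For every even $J\ge2$, there are laws $\mathsf F_0,\mathsf F_1$ on $[-1,1]$ whose moments agree up to order $J$, with
$$\gamma:=\mathbb E_{\mathsf F_1}\xi_+-\mathbb E_{\mathsf F_0}\xi_+\ge\frac1{CJ}.$$

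**Step 1: The games.** Let $d=\lfloor B/2\rfloor$, $m=A-d$ and $S_0=S-2$. Let $J$ be the least even integer with $2^J\ge16d$, and put
$$N_0=\Big\lceil\frac{128K}{S_0md}\Big\rceil,\qquad \theta=\sqrt{\frac\rho{8N_0}} .$$
The hypotheses of the theorem ensure
$$\theta\le\rho,\qquad d\theta\le\frac\gamma{192},\qquad N_0\ge32\log d,\qquad m\ge8,\qquad 2me^{-d\gamma^2/8}\le\frac18 .$$

The initial state is uniform over $S_0$ states. The other two states, *win* and *fail*, are absorbing. The reward is 1 in *win* and 0 in *fail*. At step 2 it is also 0 in the initial states.

The min player has $d$ distinct columns. Its other actions duplicate column 1, and we merge them with that column. At each initial state, the max player has $m$ *arms* with reward $\frac12$, and $d$ *guards*. Guard $i$ has reward $\frac12+\frac12(\mathbf 1\{b=i\}-1/d)$.

The next state is *win* with probability $\rho+\theta\xi_{ab}$ and *fail* otherwise. Here $\xi_{ab}\in[-1,1]$, and $\xi_{ab}=0$ for guards. The robust payoff matrix is therefore $Q=r+\theta\xi_+$.

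Under $\mathbb P_0$, all arm entries $\xi_{ab}$ are i.i.d. from $\mathsf F_0$. Under $\mathbb P_a$, those of arm $a$ come from $\mathsf F_1$ instead. Independently at each initial state, the prior chooses $\mathbb P_0$ with probability $\frac12$, and otherwise a uniformly random $\mathbb P_a$.

**Step 2: Two bounds on the gap.** Fix an initial state and first-step strategies $x,y$. Let $\bar y$ be uniform, and let $\Gamma\ge0$ be the duality gap at this state. Then
$$\Gamma\ge\max_aQ(a,y)-Q(x,\bar y)-\theta\,\mathrm{TV}(y,\bar y).\tag{1}$$

In the model of Farhat et al., *win* is the second player's failure state. That player's robust payoff is $2-2\rho-Q'$, where $Q'=r+\theta\xi$. Twice the Nash gap is at least
$$\max_aQ(a,y)-Q(x,y)+Q'(x,y)-Q'(x,\bar y).$$
Since $0\le Q-Q'\le\theta$, inequality (1) also holds with $\Gamma$ equal to twice the Nash gap. From now on we use only (1) and $\Gamma\ge0$.

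Let $\bar\xi_a=\frac1d\sum_b(\xi_{ab})_+$. Then $Q(x,\bar y)=\frac12+\theta\sum_ax(a)\bar\xi_a$. Taking $a$ to be a guard in (1) gives
$$\|y\|_\infty\le1/d+4\theta+2\Gamma.\tag{2}$$

Suppose an arm $a$ has $\bar\xi_a\ge\bar\xi_{a'}+\gamma/2$ for every other row $a'$. If $\Gamma\le\theta$, then (2) gives $\mathrm{TV}(y,\bar y)\le6d\theta$. Taking this arm in (1) gives
$$\Gamma\ge\theta\Big(\frac\gamma2(1-x(a))-12d\theta\Big)\ge\frac{\theta\gamma}2\Big(\frac78-x(a)\Big).$$
The last bound is trivially true if $\Gamma>\theta$. By Hoeffding's inequality, the supposition holds under $\mathbb P_a$ with probability at least $7/8$. So in every episode,
$$\mathbb E_a\Gamma_k\ge\frac{\theta\gamma}2\Big(\frac34-\mathbb E_ax^k(a)\Big).\tag{3}$$

**Step 3: The first $N_0$ samples of an entry reveal little.** Let $\zeta_1,\dots,\zeta_{N_0}$ be its outcomes, standardized under $\mathrm{Bernoulli}(\rho)$. Put $\lambda=\theta/\sqrt{\rho(1-\rho)}$, so that $N_0\lambda^2\le\frac14$.

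The likelihood ratio against $\mathrm{Bernoulli}(\rho)^{\otimes N_0}$ is $\prod_i(1+\lambda\xi\zeta_i)$. The products $\prod_{i\in I}\zeta_i$ are orthonormal. Hence the squared $L^2$ distance between the two mixture likelihood ratios is
$$\sum_{j>J}\binom{N_0}j\lambda^{2j}\big(\mathbb E_{\mathsf F_1}\xi^j-\mathbb E_{\mathsf F_0}\xi^j\big)^2\le4\sum_{j>J}4^{-j}.$$
The two mixtures are thus within TV distance $2^{-J}\le1/(16d)$. Over the $d$ entries of a row, the distance is at most $1/16$.

**Step 4: Few rows contain a heavily sampled entry.** Fix an initial state, and treat the other initial states as part of the learner's randomness. Put $G=\sum_k\Gamma_k$, and suppose $\mathbb E_0G\le\theta K$. Then (2) gives $\mathbb E_0\sum_k\|y^k\|_\infty\le2K/d$.

Let $n_{ab}$ count the samples of $(a,b)$ at this state. *By independent execution*, episode $k$ produces such a sample with conditional probability at most $x^k(a)\|y^k\|_\infty/S_0$. Therefore
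$$\mathbb E_0\exp\Big(n_{ab}-\frac2{S_0}\sum_kx^k(a)\|y^k\|_\infty\Big)\le1 .$$
Sum over $b$, apply Jensen's inequality, and average over arms:
$$\frac1m\sum_a\mathbb E_0\max_bn_{ab}\le\frac{4K}{S_0md}+\log d\le\frac{N_0}{16}.$$
So $\mathbb P_0(\max_bn_{ab}>N_0)$ is at most $1/16$ on average over arms.

**Step 5: Conclusion.** Draw the outcomes of every entry in advance. By Step 3, we can couple $\mathbb P_0$ and $\mathbb P_a$ so that all other rows agree, and the first $N_0$ outcomes of each entry in row $a$ agree with probability at least $15/16$. On that event the two executions coincide unless $\max_bn_{ab}>N_0$ under $\mathbb P_0$. Thus
$$\frac1m\sum_a\mathbb E_a\sum_kx^k(a)\le K\Big(\frac1m+\frac1{16}+\frac1{16}\Big)\le\frac K4 .$$
By (3), $\frac1m\sum_a\mathbb E_aG\ge\theta\gamma K/4$.

Whether or not $\mathbb E_0G\le\theta K$, the prior mean of $G$ is therefore at least $\theta\gamma K/8$. Expected regret is at least half the average of $\mathbb EG$ over the initial states. Finally, $\theta K\ge\sqrt{\rho SABK}/C$ and $\gamma\ge1/(C\log B)$. ∎

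## D Proof of the Regret Bound of CORVI

Every run in this paper has $\phi\le g\le1$, so $\Lambda+1\le\iota$. Let $\mathbb E_t$ condition on the history at the start of probe $t$, before its arcs and level are drawn. We may draw all outcomes of a probe at its start and reveal them one visit at a time. Interleaving with other states therefore does not affect their law.

Put $\bar z_t(a)=w_t\overline Q_t(a,y_t)/c$. We have $e^{[z]}\le1+z+z^2$ for all real $z$, and $|[z_t]-\bar z_t|\le2$. Together with Lemma 11 and $w_t\le c^2/R_t$, these give
$$\mathbb E_t\exp\big(\pm([z_t(a)]-\bar z_t(a))\big)\le e^{\beta_t(a)}.\tag{4}$$

Let $\mathcal E$ be the event that the following hold for every run, both players, all actions and all rounds $i\le t$.

- **(E1)** $\sum_{j=i}^t\bar z_j(a)\le\sum_{j=i}^t([z_j(a)]+\beta_j(a))+\iota$.
- **(E2)** $\sum_{j\le t}\log Z_j\le\sum_{j\le t}(\mathbb E_jZ_j-1)+\iota$.
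- **(E3)** The first $t$ probes have total length at most $2(\Lambda+1)t+2^\Lambda\iota$.

We also include in $\mathcal E$ each application of Lemma 12 made below.

(E1) follows from (4) and Ville's inequality. (E2) follows from Ville's inequality for $\prod_jZ_j/\mathbb E_jZ_j$. (E3) follows from Lemma 12, since a probe has mean length at most $\Lambda+1$. There are polynomially many events in $S,H,n,K$, each failing with probability at most $e^{-\iota}$. Hence $\Pr(\mathcal E)\ge1-\delta$, and we work on $\mathcal E$.

### D.1 Proof of Theorem 2 and Corollary 4

Write $D_h=\overline V_h-\underline V_h$ and $G_h=\sum_kg_h^k(s_h^k)^2$, with $G_{H+1}=0$. A superscript $k$ denotes the value during episode $k$.

By Lemma 9, $D_h\le g_h$. Lemma 10 then gives
$$G_h\le\Big(\frac{H+1}{H-1}\Big)^2(G_{h+1}+2H\iota)+2SH\iota\alpha^3n .$$
Since $(\frac{H+1}{H-1})^{2H}\le81$, we obtain $G_h\le CH^5\iota^4Sn$. By Lemma 12,
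$$\sum_k\mathbb E_{\pi^k,P}\,g_h^k(s_h)^2\le CH^5\iota^4Sn.\tag{5}$$

By Lemmas 8 and 9, $(U,L)$ certifies the incumbents, and certifies the marginals of $\pi^k$ with slack $3\alpha g$. Lemma 6 bounds the rescaled gap in episode $k$ by $7\alpha\sum_h\mathbb E_{\pi^k,P}\,g_h^k(s_h)$. Apply Cauchy–Schwarz and (5), and undo the rescaling:
$$\mathrm{Regret}(K)\le7\alpha H^2\sqrt{CH^5\iota^4SnK}\le C\iota^3\sqrt{H^{11}SnK}.$$

The overlaps $o(a,b)$ are found by sorting $2n$ endpoints, and the integrals are finite sums. So the computation is polynomial.

For the corollary, $g_1^k$ is nonincreasing in $k$. Hence (5) gives $\mathbb E\,g_1^K(s_1)^2\le CH^5\iota^4Sn/K$. By Lemma 6, the incumbents have gap at most $C\sqrt{H^7\iota^4Sn/K}$ in the original scale. ∎

### D.2 Key Lemmas

**Lemma 7 (One run).** Put $X_t=\sum_{j\le t}w_j(\overline Q_j-\underline Q_j)(x_j,y_j)$.

(a) The run ends within $(1+1/H)N$ visits.

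(b) For all rounds $i\le t$ and all $a,b$,
$$\sum_{j=i}^tw_j\overline Q_j(a,y_j)\le u_t-u_{i-1}+\eta,\qquad -\sum_{j=i}^tw_j\underline Q_j(x_j,b)\le u_t'-u_{i-1}'+\eta .$$

(c) $\Phi_t\le X_t-2g(\Theta_t-\tau_t)+\eta$.

*Proof.* We argue for the max player; the other is symmetric. All entries of $x_t$ and $\mu_t$ are at least $\phi/A$. Also $\mu_{t+1}(a)=\mu_t(a)(1+p_t(a))$, with $|p_t|\le\alpha c^2\le1/\alpha$ and $p_t\ge-\alpha w_t$. Thus
$$p_t\le\log(1+p_t)+p_t^2\le\log(1+p_t)+p_t/\alpha+2w_t .$$
The logarithms telescope and $\sum_tw_t\le1$. So on every interval,
$$\sum_{j=i}^tp_j(a)\le2\iota.\tag{6}$$

(a) By (6), $\sum_tw_tx_t(a)/\mu_t(a)\le1+2\iota/\alpha\le2$. Hence $\sum_tw_tR_t\le2n$. Every round except possibly the last has $w_tR_t=c^2$, so there are at most $2n/c^2+1$ rounds. Waiting takes at most $N$ visits plus one per round. By (E3), the total number of visits is at most
$$N+Cn\iota/c^2=N+C\iota N/\alpha\le(1+1/H)N.$$

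(b) At most $K$ rounds are completed, and $(1-\phi)^K\ge\frac12$. The update rule gives
$$\log\frac A\phi\ge\log\frac{x_{t+1}(a)}{x_i(a)}\ge\sum_{j=i}^t\big([z_j(a)]+\beta_j(a)-p_j(a)-\log Z_j\big)-1 .$$
With (E1) and (6), this yields $\sum_{j=i}^t\bar z_j(a)\le\sum_{j=i}^t\log Z_j+4\iota$. Multiply by $c$ and use $4c\iota\le\eta$.

(c) Write $\chi_t^x=\sum_ax_t(a)^2/\mu_t(a)$. We have $\bar z_t^2\le w_t$ and
$$\langle x_t,p_t\rangle=\alpha w_t(\chi_t^x-1),\qquad \langle x_t,p_t^2\rangle\le\alpha^2w_t^2(R_t\chi_t^x+1)\le3w_t\chi_t .$$
By (4), $\mathbb E_tZ_t\le\langle x_t,e^{\bar z_t+2\beta_t-p_t}\rangle$. The exponent lies in $[-6,6]$, so a second-order expansion gives
$$\mathbb E_tZ_t-1\le\langle x_t,\bar z_t\rangle-\alpha w_t(\chi_t^x-1)+C\big(\langle x_t,\beta_t\rangle+w_t\chi_t\big).$$

Next, $\langle x_t,\beta_t\rangle\le C\iota w_t\chi_t+w_t\sqrt{2R_t/n}$. These terms sum to at most $C\iota$, because $\Theta\le1$ and $\sum_tw_tR_t\le2n$. Apply (E2) to both players, add, and multiply by $c$. Since $c\alpha=g$ and $Cc\iota\le\eta$, the claim follows. ∎

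**Lemma 8 (Safety of the played marginals).** Suppose round $t+1$ is being played. Let $Q$ satisfy $\underline Q_j\le Q\le\overline Q_j$ for all $j\le t$, with entries in $[0,1]$.

- If $\max_aQ(a,\nu^\circ)\le U$, then $\max_aQ(a,\nu_{t+1})\le U+3\alpha g$.
- If $\min_bQ(\mu^\circ,b)\ge L$, then $\min_bQ(\mu_{t+1},b)\ge L-3\alpha g$.

*Proof.* Adding the two bounds in Lemma 7(b) gives, for $i\le i'\le t$,
$$\sum_{j=i}^{i'}w_j\big(Q(a,y_j)-Q(x_j,b)\big)\le\Phi_{i'}-\Phi_{i-1}+2\eta.\tag{7}$$
Take $i=1$, and average $a$ and $b$ over the $w$-weighted means of $x_j$ and $y_j$. The left side becomes zero, so $\Phi_{i'}\ge-2\eta$. Also $\Phi_t\le g$, because the run has not ended.

Now take $i'=t$ in (7) and average over $b\sim\nu^\circ$. With $f_j=Q(a,y_j)-U$, we get $\sum_{j=i}^tw_jf_j\le2g$ for every $i$.

The vector $\nu_{t+1}$ is a convex combination of $\nu_1$ and the $y_j$. The weight of $y_j$ is $\alpha w_j\lambda_j$, where $\lambda_j=\prod_{i=j+1}^t(1-\alpha w_i)$ is nondecreasing in $j$ and at most 1. Summation by parts gives $\sum_j\lambda_jw_jf_j\le2g$. Therefore
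$$Q(a,\nu_{t+1})-U\le\phi+2\alpha g\le3\alpha g.$$
The second claim is symmetric. ∎

**Lemma 9 (Invariants).** Over time, $\overline V$ is nonincreasing and $\underline V$ is nondecreasing. At all times, for all $h,s,a,b$,
$$\mathcal T_h\overline V_{h+1}(s,a,\nu^\circ)\le U_h(s),\qquad \mathcal T_h\underline V_{h+1}(s,\mu^\circ,b)\ge L_h(s),\qquad 0\le U_h(s)-L_h(s)\le g_h(s).$$
Each $(h,s)$ has at most $H\iota-1$ successful runs, and $g_h(s)\ge\phi$.

*Proof.* Monotonicity is built into the updates. The first two inequalities hold initially, and they persist when the values at step $h+1$ tighten. They persist after a successful run by Lemma 7(b), because the current upper backup is at most every $\overline Q_j$ and the current lower backup is at least every $\underline Q_j$. Evaluating both inequalities at $(\mu^\circ,\nu^\circ)$ gives $L\le U$ by backward induction.

After a success, the new difference $U_h(s)-L_h(s)$ is at most
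$$\Phi+2\eta+(1-\tau)g\le\Big(1-\frac1{4H}\Big)g.$$
A successful run has $\Theta=1$, so it takes at least $N\ge g^{-2}$ visits. Success therefore requires $g\ge K^{-1/2}$, which gives the last two claims. ∎

**Lemma 10 (Charging failed runs to the next step).** For every $h$,
$$\sum_kg_h^k(s_h^k)^2\le\Big(\frac{H+1}{H-1}\Big)^2\Big(\sum_kD_{h+1}^k(s_{h+1}^k)^2+2H\iota\Big)+2SH\iota\alpha^3n .$$

*Proof.* By Lemma 7(a), a run contributes at most $(1+1/H)Ng^2\le2\alpha^3n$ to the left side. Successful and unfinished runs account for the last term.

In a failed run, either $\Phi>g$, or $\Theta=1$ and $\Phi+(1-\tau)g>(1-\frac1{2H})g$. In both cases Lemma 7(c) gives $X\ge(1-1/H)g$.

Let $e_t=\sum_{a,b}\mu_t(a)\nu_t(b)\,(\overline Q_t-\underline Q_t)(a,b)^2$. By Cauchy–Schwarz, $(\overline Q_t-\underline Q_t)(x_t,y_t)\le\chi_t\sqrt{e_t}$. A second application, using $\Theta\le1$, gives
$$\sum_tw_t\chi_te_t\ge X^2\ge(1-1/H)^2g^2 .$$

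Let $\psi_k$ be the conditional mean of $D_{h+1}^k(s_{h+1}^k)^2$ given the history up to $s_h^k$. The waiting visits of round $t$ occur before that round reads its values, and $D_{h+1}$ only decreases. Lemma 5(a) and Jensen's inequality therefore give $\psi_k\ge e_t$ at each waiting visit.

There are at least $Nw_t\chi_t$ such visits. So the sum of $\psi_k$ over a failed run is at least $(1-1/H)^2Ng^2$. Failed runs thus contribute at most $(1+1/H)(1-1/H)^{-2}\sum_k\psi_k$ in total. Apply Lemma 12 with $\lambda=1/H$. ∎

### D.3 Auxiliary Lemma

**Lemma 11 (Accuracy of a probe).** Let $V$ take values in $[0,M_{h+1}]$, and write $Q=\mathcal T_hV(s,\cdot,\cdot)$ and $\widehat Q=\widehat{\mathcal T}V$. For a distribution $y$, put $\chi^y=\sum_by(b)^2/\nu(b)$ and $R^y=\sum_by(b)/\nu(b)$. Then for every $a$,
$$\mathbb E\,\widehat Q(a,y)^2\le5000(\Lambda+1)\Big(\frac{\chi^y}{\mu(a)}+R^y\Big),\qquad \big|\mathbb E\,\widehat Q(a,y)-Q(a,y)\big|\le\frac{12}{2^{\Lambda/2}}\sqrt{\frac1{\mu(a)}+R^y}.$$
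The symmetric bounds hold for $\widehat Q(x,b)$.

*Proof.* Condition on the arcs. Each average in $F_m(a,b)$ has i.i.d. terms with second moment at most $o(a,b)$. Replacing the averages by their means turns $F_m$ into $oQ$. The positive part is 1-Lipschitz, so Minkowski's inequality gives
$$\|F_m(a,b)-o(a,b)Q(a,b)\|_{L^2}\le2\sqrt{o(a,b)/m}.\tag{8}$$
This also holds for $m=1/2$.

Define
$$Y=16\sum_b\frac{y(b)\sqrt{|I_a\cap J_b|}}{\mu(a)\nu(b)}\ \ge\ \sum_b\frac{y(b)\sqrt{o(a,b)}}{q(a,b)} .$$
By (8), given the arcs and $\ell$, the variable $\omega_\ell\widehat Q(a,y)$ has $L^2$ norm at most $5\cdot2^{-\ell/2}Y$. Since $\omega_\ell\ge2^{-\ell-1}$,
$$\mathbb E\,\widehat Q(a,y)^2\le50(\Lambda+1)\,\mathbb EY^2 .$$
The levels telescope in expectation, so $\mathbb E\widehat Q=\mathbb EF_{2^\Lambda}/q$. As $\mathbb Eo=q$, inequality (8) bounds the bias by $2\cdot2^{-\Lambda/2}\,\mathbb EY$.

It remains to bound the moments of $Y$. Given $I_a$, the overlaps $|I_a\cap J_b|$ are independent across $b$, and their laws do not depend on the position of $I_a$. Each has mean $\mu(a)\nu(b)/4$ and is nonzero with probability $(\mu(a)+\nu(b))/2$. Cauchy–Schwarz and Jensen's inequality give
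$$\mathbb EY\le6\sum_by(b)\sqrt{\frac1{\mu(a)}+\frac1{\nu(b)}}\le6\sqrt{\frac1{\mu(a)}+R^y}.$$
Independence gives $\mathrm{Var}\,Y\le64\chi^y/\mu(a)$. Since $\chi^y\ge1$, we conclude that $\mathbb EY^2\le100(\chi^y/\mu(a)+R^y)$. ∎

## E Proof of the Regret Bounds for Markov Policies

### E.1 Proof of Theorem 3(a)

Run CORVI, but execute $\pi^k$ without guarding, and pass wider values to the previous step:
$$\overline V_h=\min\{M_h,\ U_h+3\alpha g_h\},\qquad \underline V_h=(L_h-3\alpha g_h)_+ .$$
These are still monotone in time, so Lemmas 9 and 10 hold with the same proofs. By Lemma 8, $(\overline V,\underline V)$ certifies the marginals of $\pi^k$ with no slack.

Now $D_h\le7\alpha g_h$. Put $G_h'=\sum_kD_h^k(s_h^k)^2$. Lemma 10 gives $G_h'\le C\alpha^2(G_{h+1}'+\alpha^4Sn)$, and hence $G_1'\le(C\alpha)^{2H+4}Sn$.

Since $D_1^k$ is nonincreasing in $k$, Lemma 12 gives $k\,\mathbb E\,D_1^k(s_1)^2\le2G_1'+2\iota$. Lemma 6 and undoing the rescaling prove the bound.

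If $\rho=0$, replace each probe by a single draw from $\mu\times\nu$, and use
$$\widehat{\mathcal T}V(a,b)=\frac{\mathbf 1\{(a,b)\text{ is drawn}\}\,(r+V(s'))}{\mu(a)\nu(b)} .$$
This estimate is unbiased, and $\mathbb E\,\widehat Q(a,y)^2\le\chi^y/\mu(a)$. So Lemma 11 still holds, and every executed policy is a product. ∎

### E.2 Proof of Theorem 3(b)

**A run with fixed inputs.** Suppose every round of a run has the same matrices $\underline Q\le\overline Q$. Let the run output
$$\hat\pi=\frac1\tau\sum_tw_t\,x_t\times y_t,\qquad \overline v=\frac{u+\eta}\tau,\qquad \underline v=-\frac{u'+\eta}\tau .$$
By Lemma 7(b), the marginals $\hat\mu,\hat\nu$ satisfy $\max_a\overline Q(a,\hat\nu)\le\overline v$ and $\min_b\underline Q(\hat\mu,b)\ge\underline v$. By Lemma 7(c),
$$0\le\tau(\overline v-\underline v)\le X-2g(\Theta-\tau)+3\eta .$$
If $X\ge g/2$, then $3\eta\le X/H$. If $X<g/2$, then $\Phi\le g$, so $\Theta=1$, and the display forces $\tau\ge\frac12$. In both cases
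$$\overline v-\underline v\le(1+1/H)\,\mathbb E_{\hat\pi}(\overline Q-\underline Q)+2g.\tag{9}$$

**The algorithm.** Initialize the incumbents and $(U,L)$ as before. Maintain a list of policies, initially empty. Let $m_h(s)$ count the visits to $(h,s)$ in listed episodes. At the start of each phase set
$$g_h(s)=\sqrt{\frac{16\alpha^3n}{m_h(s)\vee1}},\qquad \sigma_h(s)=\min\{1,3\alpha g_h(s)\}.$$
Call $(h,s)$ *active* if $\sigma_h(s)<1$. For $h=H,\dots,1$, do the following.

1. At each active $(h,s)$, start a run of width $g_h(s)$, using this phase's $\overline V_{h+1},\underline V_{h+1}$.
2. Replay every listed policy once up to step $h-1$. At step $h$, play the law requested by the local run, or the incumbents if no run is in progress. After step $h$, play the incumbents.
3. At active states, set $\pi_h(s)=\hat\pi$, $\overline V_h(s)=\min\{M_h,\overline v+\sigma_h(s)\}$ and $\underline V_h(s)=(\underline v-\sigma_h(s))_+$. Replace $(U_h(s),\nu^\circ)$ by $(\overline v,\hat\nu)$ if this lowers $U_h(s)$, and symmetrically for $L_h(s)$. At other states, take $\overline V_h=M_h$, $\underline V_h=0$ and any $\pi_h(s)$.

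Then execute $\pi$, adding each episode to the list, until some count reaches twice its starting value of $m_h(s)\vee1$. This ends the phase.

**The runs finish.** A listed episode and its replay reach $(h,s)$ with the same probability. Two applications of Lemma 12 show that the replay visits $(h,s)$ at least $(m_h(s)-5\iota)/4$ times. At an active state this is at least $m_h(s)/8=2N$, which suffices by Lemma 7(a).

**Every episode is certified.** By induction, $(U,L)$ certifies the incumbents, $\underline V\le L\le U\le\overline V$, and $(\overline V,\underline V)$ certifies the marginals of $\pi$. Let $(\overline V^i,\underline V^i)$ and $\sigma^i$ belong to the $i$-th listed policy. Its gap is at most $\gamma_i:=\mathbb E(\overline V_1^i-\underline V_1^i)(s_1)$.

Consider a replay of this policy for step $h$. Apply Lemma 8 with $Q=\mathcal T_hU_{h+1}$. Since $U$ and $\sigma$ only decrease, the marginal $\nu$ played at step $h$ satisfies
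$$\mathcal T_hU_{h+1}(s,a,\nu)\le\min\{M_h,\ U_h(s)+\sigma_h(s)\}\le\overline V_h^i(s).$$
The lower bound is symmetric. So the replay is certified by $(\overline V^i,\underline V^i)$ through step $h$ and by $(U,L)$ afterwards. Its gap is also at most $\gamma_i$.

**Summation.** By (9) and Lemma 5(a),
$$D_h(s)\le(1+1/H)\,\mathbb E_{\pi_h(s)}P_hD_{h+1}+3\sigma_h(s).$$
Hence $\gamma_i\le3e\sum_h\mathbb E_{\pi^i,P}\,\sigma_h^i(s_h)$. By the doubling rule, the $j$-th listed visit to $(h,s)$ has $\sigma_h(s)\le C\alpha^{5/2}\sqrt{n/j}$. Lemma 12 and Cauchy–Schwarz then give, for every prefix of the list,
$$\sum_{i\le M}\gamma_i\le CH\alpha^{5/2}\sqrt{SnM}.$$

There are at most $1+SH\log_2K$ phases, and each makes $H$ passes through a prefix of the list. Counting the listed episodes as one more pass, there are at most $SH^2\iota$ passes, of total length $K$. Cauchy–Schwarz and undoing the rescaling give
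$$\mathrm{Regret}(K)\le CH^2\alpha^{5/2}\sqrt{Sn\cdot SH^2\iota K}\le C\iota^3\sqrt{H^{11}S^2nK}.\qquad∎$$

## F Other Technical Lemmas

Ville's inequality states that a nonnegative supermartingale starting at 1 ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Lemma 12.** Let $\xi_i\in[0,1]$ be adapted, with conditional means $e_i$, and let $\lambda\in(0,1]$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-\iota}$:
$$\sum_{i\le t}\xi_i\le2\sum_{i\le t}e_i+\iota,\qquad \sum_{i\le t}e_i\le(1+\lambda)\sum_{i\le t}\xi_i+\frac{2\iota}\lambda .$$

*Proof.* By convexity, the conditional mean of $\exp(\xi_i)$ is at most $\exp(2e_i)$, and that of $\exp(-\lambda\xi_i)$ is at most $\exp(-\lambda e_i/(1+\lambda))$. Apply Ville's inequality to the two resulting supermartingales. ∎
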